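# The Nestedness Property of Subtree Location Problems: A Characterization of the Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

A tactical subtree problem asks for a connected facility of length at most $t$ in a tree network, minimizing a function $F$ of the weighted distances from $n$ customers. The problem has the nestedness property if optimal facilities for a smaller and a larger length bound can be chosen one inside the other. Rozanov and Tamir proved this property when $F$ is a convex ordered median function.

In this paper we determine all continuous nondecreasing functions $F$ that have the property on every tree, where an instance may prescribe a root and may add a nonnegative constant to each weighted distance. They are exactly the functions satisfying an exchange condition on pairs of vectors. For quasiconvex $F$, the condition is already necessary for unrooted problems on the line without added constants. Convexity alone is neither necessary nor sufficient. If $F$ is convex and submodular, the condition holds, and every optimal subtree can be both enlarged and reduced to an optimal subtree for any other length bound.

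We also classify the ordered median functions with nonnegative coefficients and $n\ge3$ in the unrooted model without added constants. Nestedness holds on every tree if and only if the function is convex or is a multiple of the smallest weighted distance.

## 1 Introduction

A transit line or a cable network serves its customers along its whole length, so it is modeled as a connected set rather than as a point. On a tree network such an *extensive facility* is a subtree. In the *tactical* problem the length of the subtree is bounded by a budget $t$, and a nondecreasing function of the distances from the customers is minimized. When the budget grows over time, one wants to enlarge the facility and keep it optimal without discarding anything already built. This is the nestedness property.

The first nestedness results showed that an optimal subtree can be chosen to contain an optimal point. They concern the median and center criteria [3], the centdian [11], ordered medians [5], and the center in the presence of existing facilities [10]. Tang, Cheng and Ng [12] treated certain ordered medians with two coefficient values and asked about trimmed objectives. To our knowledge, the strongest result on trees is the main theorem of Rozanov's thesis [7], published with Tamir [9]; see [8] for the line. It states that for a convex ordered median (COM) objective, the lexicographically selected optimal subtrees are nested for all pairs of budgets. The proof uses parametric linear programming and the hyperplanes on which a COM function changes slope.

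The goal of this paper is to replace this sufficient condition by a necessary and sufficient one. All objectives are assumed continuous and nondecreasing.

- **Theorem 3.4.1** shows that nestedness in all instances, with roots and additive constants allowed, is equivalent to an exchange property of the objective. For quasiconvex objectives the equivalence also holds in the unrooted model of [7].
- **Theorem 3.4.2** extends the main theorem of [7] to all convex submodular objectives. It also shows that every optimal subtree can be enlarged and reduced optimally. Among the objectives covered are $\ell_p$ norms, COM functions of nonlinear convex costs, and sums of these.
- **Theorem 3.4.3** shows that, among positively homogeneous piecewise linear objectives, only the convex submodular ones have the exchange property.
- **Theorem 3.4.4** is a converse of the COM theorem for $n\ge3$ in the unrooted model without additive constants. It also settles the trimmed question of [12] for the weighted tactical problem.

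The exchange property has its origin in mathematical economics. It says that the sublevel sets of the objective increase in a version of Quah's flexible set order [6]. Lemma 5.3.1 below is Quah's observation on concave supermodular functions, with the sign reversed. Dziewulski and Quah [1] characterize normal demand by a related parallelogram order, and the comparison of slopes in Section 4.3 is a planar argument of that kind. Those results concern choices in Euclidean space. Normal demand alone does not give nestedness, since every positively homogeneous function has it, including the one in Example 2.2.1.

Our new steps are an exchange operation for two possibly disjoint subtrees, the proof that nestedness forces quasiconvexity, and the resulting classifications.

## 2 Examples

The discussion in [7, Section 2] suggests convexity as the reason for nestedness. The next two examples show that the two properties are independent.

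### 2.1 A nonconvex problem with the nestedness property

**Example 2.1.1** Two customers are located at $0$ and $1$. Find an interval of length at most $t$ minimizing $\max(\sqrt{y_1},y_2)$, where $y_1,y_2$ are the distances from the customers.

*Solution.* The optimal interval is $[r^2,1-r]$, where $r\ge0$ solves $r^2+r=1-t$. Since $r$ decreases with $t$, these intervals are nested.

### 2.2 A convex problem without the nestedness property

**Example 2.2.1** Three customers are located at $0,6,9$, with weights $1,3,6$. Find an interval of length at most $t$ minimizing the following symmetric norm of the weighted distances:
$$F(y)=\max\{2\max(y_1,y_2,y_3),\ y_1+y_2+y_3\}.$$

*Solution.* For $[a,b]\subseteq[0,9]$ we have $y_1=a$, $y_2\ge3(a-6)$ and $y_3=6(9-b)$. Hence
$$F(y)\ge \tfrac12(2y_1)+\tfrac12(y_1+y_2+y_3)\ge 18-3(b-a),$$
and equality forces $F(y)=2a$. For $t=0$ the unique optimum is the point $9$, with value $18$. For $t=2$ the unique optimum is $[6,8]$, with value $12$. The two optimal facilities are disjoint.

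## 3 Definitions

### 3.1 The tactical problem

Let $T$ be a finite tree with at least one edge and with positive edge lengths. We identify $T$ with the set of all points on its edges and denote its path metric by $d$. A *subtree* is a nonempty closed connected subset $S\subseteq T$, possibly a single point. Its length is $L(S)$.

Fix $n\ge2$. For vectors, the order $\le$, the minimum $\wedge$, the maximum $\vee$ and the positive part $y^+$ are taken coordinatewise.

**Definition 3.1.1** An *objective* is a continuous nondecreasing function $F:\mathbb R^n_+\to\mathbb R$. It is *quasiconvex* if all the sets $\{F\le c\}$ are convex. It is *submodular* if
$$F(y\wedge y')+F(y\vee y')\le F(y)+F(y')\qquad\text{for all }y,y'.$$

For $\lambda\in\mathbb R^n_+$, the *ordered median* objective is $F_\lambda(y)=\sum_k\lambda_ky_{(k)}$, where $y_{(1)}\ge\dots\ge y_{(n)}$ are the sorted coordinates. It is a COM objective when $\lambda_1\ge\dots\ge\lambda_n$.

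**Definition 3.1.2** An *instance* of $F$ consists of a tree $T$, customers at nodes $v_1,\dots,v_n$, weights $w_i\ge0$, addends $h_i\ge0$, and optionally a root node. A node may carry several customers or none. The *cost* of a subtree $S$ is
$$f(S)=F(y(S)),\qquad y_i(S)=h_i+w_i\,d(v_i,S).$$
In a rooted instance, the *feasible* subtrees are those containing the root. In an unrooted instance all subtrees are feasible. An instance is *plain* if it is unrooted and all its addends are zero.

For $0\le t\le L(T)$, the tactical problem is
$$f^*(t)=\min\{f(S): S\text{ feasible},\ L(S)\le t\}.\tag{1}$$
Its solutions are called *$t$-optimal*.

The feasible subtrees form a compact space in the Hausdorff metric, and $f$ is continuous on this space. So is $L$, because passing to the $\varepsilon$-neighborhood of a subtree adds length at most $2\varepsilon$ on each edge. Thus all minima over subtrees used below are attained.

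### 3.2 The nestedness property

**Definition 3.2.1** An instance has the *nestedness property* if for all $0\le t_1<t_2\le L(T)$, some $t_1$-optimal subtree is contained in some $t_2$-optimal subtree.

A *nested optimal family* is a family $(S_t)_{0\le t\le L(T)}$ such that $S_t$ is $t$-optimal, $L(S_t)=t$, and $S_{t_1}\subseteq S_{t_2}$ whenever $t_1<t_2$.

### 3.3 The lexicographic solution

We use the tie-breaking rule of [7]. Fix an order of the leaves of $T$, and let $D(S)$ be the vector of distances from the leaves to $S$.

**Lemma 3.3.1** (cf. [7, Lemma 6.2.1]) *If $D(A)=D(S)$, then $A=S$.*

**Proof** Suppose that $x\in A\setminus S$. Extend the path from $S$ to $x$ until it reaches a leaf $\ell$. Then $d(\ell,A)\le d(\ell,x)<d(\ell,S)$, a contradiction. The reverse inclusion is symmetric. ∎

Consequently there is a unique $t$-optimal subtree for which $D$ is lexicographically smallest. We denote it by $S^L(t)$.

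### 3.4 The exchange property and the main theorems

**Definition 3.4.1** An objective $F$ has the *exchange property* if, whenever $F(y)<F(y')$, there is $\rho\in[0,1]$ such that
$$F\big(y'-\rho(y'-y)^+\big)\le F(y),\qquad F\big(y+\rho(y'-y)^+\big)\le F(y').\tag{2}$$

In words, a common fraction of the excess of $y'$ over $y$ can be transferred from $y'$ to $y$, so that each vector becomes at least as good as the other one was.

**Theorem 3.4.1** *For an objective $F$ the following are equivalent.*

1. *$F$ has the exchange property.*
2. *Every instance of $F$ has a nested optimal family.*
3. *Every instance of $F$ whose tree is a path has the nestedness property.*

*These conditions imply that $F$ is quasiconvex. For quasiconvex $F$ they are also equivalent to the following.*

4. *Every plain instance of $F$ on a path with $n$ nodes, with one customer of positive weight at each node, has the nestedness property.*

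**Theorem 3.4.2** *Let $F$ be a convex submodular objective. In every instance, for all $0\le t_1<t_2\le L(T)$:*

1. *every $t_1$-optimal subtree is contained in a $t_2$-optimal subtree;*
2. *every $t_2$-optimal subtree contains a $t_1$-optimal subtree;*
3. *$S^L(t_1)\subseteq S^L(t_2)$.*

The main theorem of [7], Theorem 6.3.1 there, is part 3 for COM objectives and plain instances.

**Theorem 3.4.3** *Let $F$ be an objective that is linear on each of finitely many polyhedral cones covering $\mathbb R^n_+$. All instances of $F$ have the nestedness property if and only if $F$ is convex and submodular.*

**Theorem 3.4.4** *Let $n\ge3$ and $\lambda\in\mathbb R^n_+$. All plain instances of $F_\lambda$ have the nestedness property if and only if*
$$\lambda_1\ge\dots\ge\lambda_n\qquad\text{or}\qquad\lambda_1=\dots=\lambda_{n-1}=0.$$

The second alternative includes $\min_i y_i$, which is not quasiconvex. Hence the quasiconvexity assumption attached to condition 4 of Theorem 3.4.1 cannot be dropped.

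## 4 Necessity: The Problem on the Line

### 4.1 Proof guidelines

As in [7], we represent an interval by a point of the plane. Sublevel sets of the cost become planar regions, and a shortest interval of given cost maximizes a linear function over such a region. Section 4.2 shows that a nonconvex region makes the maximizer jump in a suitable rooted instance. Section 4.3 compares the boundary slopes of two convex regions and derives (2).

Both steps use the following consequence of nestedness.

**Lemma 4.1.1** *Suppose an instance has the nestedness property, $c<c'$, and some feasible subtree has cost at most $c$. Then there are feasible subtrees $R\subseteq S$ such that $S$ is shortest among those of cost at most $c$, and $R$ is shortest among those of cost at most $c'$.*

**Proof** Let $t$ and $t'$ be the two minimum lengths, so $t'\le t$. If $t'=t$, take $R=S$. Otherwise take a $t'$-optimal subtree $R$ inside a $t$-optimal subtree $S$. Their costs are at most $c'$ and $c$, and their lengths are at most $t'$ and $t$, respectively. ∎

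### 4.2 Quasiconvexity of the objective

**Lemma 4.2.1** *If every rooted instance of $F$ on a path has the nestedness property, then $F$ is quasiconvex.*

**Proof** Suppose not. By continuity, there are distinct $y,y'$ and a number $c$ with $F(y),F(y')\le c$ and $F>c$ on the open segment between $y$ and $y'$. Put
$$z=y\wedge y',\qquad u=(y'-y)^+,\qquad q=(y-y')^+,\tag{3}$$
and define $G(a,b)=F(z+au+bq)$ on $[0,1]^2$. The points $(1,0)$ and $(0,1)$ represent $y'$ and $y$. Every other point of the square with $a+b\ge1$ dominates a point of the open segment between these two. Hence $K=\{G\le c\}$ satisfies
$$K\cap\{a+b\ge1\}=\{(1,0),(0,1)\}.\tag{4}$$

Choose $c'$ with $c<c'<G(1,1)$. Let $K'=\{G\le c'\}$ and
$$\delta=\max\{b:(1,b)\in K'\},\qquad \delta'=\max\{a:(a,1)\in K'\}.$$
Both numbers lie in $(0,1)$. Interchanging $y$ and $y'$ if necessary, assume that $\delta'\le\delta$. Let $Q=[0,1]\times[\delta,1]$.

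For $p\ge1$, consider the path $[-p,1-\delta]$ rooted at $0$. A customer with $u_i>0$ is placed at $-p$, with weight $u_i/p$ and addend $z_i$. Every other customer is placed at $1-\delta$, with weight $q_i$ and addend $z_i+\delta q_i$.

The feasible subtrees are the intervals $[-p(1-a),1-b]$ with $(a,b)\in Q$. Such an interval has cost $G(a,b)$ and length $p+1-(pa+b)$. Lemma 4.1.1 therefore gives:

> $(*)$ For each $p\ge1$, some maximizer of $pa+b$ on $K\cap Q$ is coordinatewise at most some maximizer of $pa+b$ on $K'\cap Q$.

First take $p=1$. By (4), the only maximizer on $K\cap Q$ is $(0,1)$. So some maximizer on $K'\cap Q$ has $b=1$, and
$$a+b\le1+\delta'\le1+\delta\qquad\text{on }K'\cap Q.$$

Now take $p>1$. On $K'\cap Q$ we have $pa+b=(a+b)+(p-1)a\le p+\delta$, with equality exactly at $(1,\delta)$. By $(*)$, some maximizer on $K\cap Q$ has the form $(a_p,\delta)$. Comparison with $(0,1)$ gives $pa_p+\delta\ge1$.

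Let $p\downarrow1$ along a sequence for which $a_p$ converges. We obtain a point $(a,\delta)\in K$ with $a+\delta\ge1$. Since $0<\delta<1$, this contradicts (4). ∎

### 4.3 Proof of the exchange property

**Lemma 4.3.1** *A quasiconvex objective satisfying condition 4 of Theorem 3.4.1 has the exchange property.*

**Proof** Let $c=F(y)<c'=F(y')$, and use the notation (3).

*Step 1: reductions.* We may assume that all $z_i$ are positive, that $y_i\ne y'_i$ for all $i$, and that the numbers $z_i/|y_i-y'_i|$ are distinct. Indeed, such pairs are dense, the inequality $F(y)<F(y')$ is an open condition, and (2) passes to the limit along a subsequence on which $\rho$ converges.

Monotonicity gives $u\ne0$. If $F(y\vee y')\le c'$, then $\rho=1$ satisfies (2). So assume that $F(y\vee y')>c'$. In particular $q\ne0$.

*Step 2: two convex regions.* On the whole plane define
$$G(a,b)=F\big((z+au+bq)^+\big),\qquad K=\{G\le c\},\qquad K'=\{G\le c'\}.$$
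Since $F$ is quasiconvex and nondecreasing, $K\subseteq K'$ are closed convex sets, and both are preserved by decreasing a coordinate. Moreover
$$(0,1)\in K,\qquad (1,0)\in K'\setminus K,\qquad (1,1)\notin K'.$$
The set $K'$ cannot contain $(a,0)$ for all $a>1$. Otherwise it would contain $(1,1-1/a)$ for all $a>1$, and hence $(1,1)$. Thus
$$\psi(b)=\max\{a:(a,b)\in K\},\qquad \varphi(b)=\max\{a:(a,b)\in K'\}$$
are finite on $[0,1]$, with $0\le\psi\le\varphi$ and $\psi(0)<1\le\varphi(0)$. Both functions are nonincreasing, concave and upper semicontinuous. They are therefore absolutely continuous on $[0,1]$.

*Step 3: $\varphi-\psi$ is nondecreasing.* Otherwise there are $b_0\in(0,1)$, where both functions are differentiable, and $\kappa>0$ with
$$\varphi'(b_0)<-\kappa<\psi'(b_0).\tag{5}$$
Put $M=\varphi(0)+\kappa$. Place a customer with $u_i>0$ at $-z_i/u_i$, with weight $u_i$. Place a customer with $q_i>0$ at $M+\kappa z_i/q_i$, with weight $q_i/\kappa$. These $n$ distinct points span a path containing $[0,M]$, and we obtain a plain instance as in condition 4.

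Write a subtree as $[a,M-\kappa b]$. Its length is $M-(a+\kappa b)$. Its cost is at least $G(a,b)$, with equality if $a,b\ge0$. Every point of $[0,\varphi(0)]\times[0,1]$ represents a subtree.

By convexity, every $(a,b)\in K$ satisfies $a\le\psi(b_0)+\psi'(b_0)(b-b_0)$. By (5), the points of $K$ with $b\le b_0$ therefore satisfy
$$a+\kappa b\le\psi(b_0)+\kappa b_0.$$
For $b$ slightly larger than $b_0$, the point $(\psi(b),b)$ has a strictly larger value of $a+\kappa b$, and it represents a subtree of cost at most $c$. Hence every shortest subtree of cost at most $c$ has $b>b_0$.

In the same way, the points of $K'$ with $b\ge b_0$ satisfy $a+\kappa b\le\varphi(b_0)+\kappa b_0$. The point $(\varphi(b),b)$ does strictly better for $b$ slightly smaller than $b_0$. Hence every shortest subtree of cost at most $c'$ has $b<b_0$.

Each subtree of the second kind thus reaches further to the right than each subtree of the first kind. This contradicts Lemma 4.1.1.

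*Step 4: conclusion.* Put $\rho=1-\psi(0)\in(0,1]$. Then $(1-\rho,0)\in K$. By Step 3,
$$\varphi(1)\ge\psi(1)+\varphi(0)-\psi(0)\ge\rho,$$
so $(\rho,1)\in K'$. These two memberships are the inequalities (2). ∎

## 5 Nestedness of the Rooted and Unrooted Tree Problems

### 5.1 Proof guidelines

Given subtrees $R$ and $S$, we enlarge $R$ and reduce $S$ so as to carry out the transfer in (2). The length added is at most the length removed, unless $S$ collapses to a point. If $R$ and $S$ are optimal, a suitable transfer exchanges their roles, and the lexicographic rule then gives an inclusion. Rooted and unrooted instances are treated together.

### 5.2 Exchange between two subtrees

The construction below grows one subtree inside the smallest subtree containing both. A different growth rule in this subtree is used in [14] to construct geodesics between subtrees of equal length. We use proportional growth, because it controls all customer distances at once.

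**Lemma 5.2.1** *Let $R,S$ be subtrees, let $U$ be the smallest subtree containing both, and put*
$$\Delta=L(U)-L(R),\qquad e(v)=\big(d(v,R)-d(v,S)\big)^+.$$
*For every $\rho\in[0,1]$ there are subtrees $A,B$ such that:*

1. *$R\subseteq A$ and $R\cap S\subseteq B\subseteq S$;*
2. *$d(v,A)\le d(v,R)-\rho e(v)$ and $d(v,B)\le d(v,S)+\rho e(v)$ for all $v\in T$;*
3. *$L(A)\le L(R)+\rho\Delta$;*
4. *$L(B)\le L(S)-\rho\Delta$, or $B$ is a single point.*

**Proof** For $x\in U$ and $\sigma\in[0,1]$, let $x_\sigma$ be the point on the path from $R$ to $x$ at distance $\sigma\,d(x,R)$ from $R$. For $x\in R$ this means $x_\sigma=x$. The set $U_\sigma=\{x_\sigma:x\in U\}$ is a continuous image of $U$. So it is a subtree, and $R\subseteq U_\sigma\subseteq U$.

Subdivide $T$ at the endpoints of $R$ and $U$. Each edge of $U$ outside $R$ is mapped onto a path of $\sigma$ times its length. Hence
$$L(U_\sigma)\le L(R)+\sigma\Delta.\tag{6}$$
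Given $v$, let $x$ be its nearest point in $U$. The path from $v$ to $R$ passes through $x$, so $d(x,R)=d(v,R)-d(v,U)\ge e(v)$. Therefore
$$d(v,U_\sigma)\le d(v,x_\sigma)=d(v,R)-\sigma\,d(x,R)\le d(v,R)-\sigma e(v).\tag{7}$$
Take $A=U_\rho$. The assertions about $A$ follow from (6) and (7).

Next put $X=U_{1-\rho}$. We define $B$ so that
$$d(v,B)\le\max\{d(v,X),d(v,S)\}\qquad\text{for all }v.\tag{8}$$

*Case a: $X\cap S\neq\emptyset$.* Let $B=X\cap S$. The nearest points to $v$ in $X$ and in $S$ lie on the path from $v$ to any point of $B$. The farther of the two belongs to both subtrees, which proves (8). The union $X\cup S$ is a subtree of $U$ containing $R$ and $S$, so it equals $U$. By (6),
$$L(B)=L(X)+L(S)-L(U)\le L(S)-\rho\Delta.$$

*Case b: $X\cap S=\emptyset$.* Then $R\cap S=\emptyset$. Let $B=\{p\}$, where $p$ is the point of $S$ nearest to $X$. For any $v$, either $p$ is the point of $S$ nearest to $v$, or the path from $v$ to $X$ passes through $p$. This proves (8).

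In both cases parts 1 and 4 hold. Finally, (7) and the inequality $d(v,R)\le d(v,S)+e(v)$ give
$$d(v,X)\le d(v,R)-(1-\rho)e(v)\le d(v,S)+\rho e(v).$$
Together with (8), this completes part 2. ∎

If $R$ and $S$ are feasible, then so are $A$ and $B$, by part 1. Writing $y=y(S)$ and $y'=y(R)$, part 2 gives
$$y(A)\le y'-\rho(y'-y)^+,\qquad y(B)\le y+\rho(y'-y)^+.\tag{9}$$

**Lemma 5.2.2** *Apply Lemma 5.2.1 to $R=S^L(t_1)$ and $S=S^L(t_2)$. If $A$ is $t_2$-optimal and $B$ is $t_1$-optimal, then $R\subseteq S$.*

**Proof** Adding the inequalities in part 2 gives $D(A)-D(S)\le D(R)-D(B)$ coordinatewise, and hence lexicographically. By the choice of $R$ and $S$, the left side is lexicographically nonnegative and the right side is lexicographically nonpositive. Thus $D(A)=D(S)$. Lemma 3.3.1 gives $R\subseteq A=S$. ∎

### 5.3 Convex submodular objectives

**Lemma 5.3.1** (cf. [6]) *Let $F$ be a convex submodular objective and let $u=(y'-y)^+$. For every $\rho\in[0,1]$,*
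$$F(y'-\rho u)+F(y+\rho u)\le F(y)+F(y').\tag{10}$$
*Moreover, $F$ has the exchange property.*

**Proof** We have
$$y'-\rho u=(1-\rho)y'+\rho(y\wedge y'),\qquad y+\rho u=(1-\rho)y+\rho(y\vee y').$$
Apply convexity to each vector, add, and use submodularity. This gives (10).

If $F(y)<F(y')$, then $F(y)$ lies between $F(y\wedge y')$ and $F(y')$. So some $\rho$ satisfies $F(y'-\rho u)=F(y)$, and for this $\rho$, (10) gives (2). ∎

**Proof of Theorem 3.4.2** Let $R$ be $t_1$-optimal and let $S$ be $t_2$-optimal. Apply Lemma 5.2.1 with $\rho=1$ if $\Delta\le t_2-t_1$, and with $\rho=(t_2-t_1)/\Delta$ otherwise.

In both cases $L(A)\le t_2$. In the first case $L(S)-\rho\Delta\le L(U)-\Delta=L(R)\le t_1$. In the second case $L(S)-\rho\Delta\le t_2-(t_2-t_1)=t_1$. Since a point has length zero, $L(B)\le t_1$ always holds.

It follows that $f(A)\ge f^*(t_2)$ and $f(B)\ge f^*(t_1)$. On the other hand, (9) and (10) give
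$$f(A)+f(B)\le f(S)+f(R)=f^*(t_2)+f^*(t_1).$$
Thus $A\supseteq R$ is $t_2$-optimal and $B\subseteq S$ is $t_1$-optimal. This proves parts 1 and 2. Part 3 follows from Lemma 5.2.2. ∎

**Example 5.3.1** Let $\mu$ be a nondecreasing submodular set function on $\{1,\dots,n\}$ with $\mu(\emptyset)=0$. Its Lovász extension
$$F(y)=\int_0^\infty\mu(\{i:y_i>s\})\,ds$$
is convex [2]. It is submodular, as one sees by applying the submodularity of $\mu$ for each $s$. The choice $\mu(I)=\lambda_1+\dots+\lambda_{|I|}$, with $\lambda$ nonincreasing, gives the COM objectives. The $\ell_p$ norms are also convex and submodular [4].

The class of convex submodular objectives is closed under nonnegative linear combinations. It is also closed under substitutions $y_i\mapsto\phi_i(y_i)$, where each $\phi_i:\mathbb R_+\to\mathbb R_+$ is continuous, convex and nondecreasing. Theorem 3.4.2 applies to all objectives obtained in this way.

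### 5.4 Proof of the main nestedness theorem

For a general objective, $f^*$ may be constant on some intervals and decrease again afterwards. Call a budget $t$ *efficient* if $f^*(s)>f^*(t)$ for all $0\le s<t$. Let $\mathcal E$ be the set of efficient budgets; it contains $0$. If $t\in\mathcal E$, every feasible subtree of cost at most $f^*(t)$ has length at least $t$.

**Lemma 5.4.1** *Let $F$ have the exchange property, and let $t_1<t_2$ belong to $\mathcal E$. Every $t_2$-optimal subtree contains a $t_1$-optimal subtree. If $t_1>0$, then also $S^L(t_1)\subseteq S^L(t_2)$.*

**Proof** Let $R$ be $t_1$-optimal and let $S$ be $t_2$-optimal. Then $f(S)<f(R)$. Choose $\rho$ as in (2) for $y=y(S)$ and $y'=y(R)$, and apply Lemma 5.2.1. By (9),
$$f(A)\le f^*(t_2),\qquad f(B)\le f^*(t_1).$$
Efficiency gives $L(A)\ge t_2$ and $L(B)\ge t_1$.

If $B$ is a point, then $t_1=0$ and $B$ is $0$-optimal. Otherwise parts 3 and 4 of Lemma 5.2.1 give $L(A)+L(B)\le t_1+t_2$. Then $L(A)=t_2$ and $L(B)=t_1$, so $A$ is $t_2$-optimal and $B$ is $t_1$-optimal.

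For $t_1>0$ only the second case can occur, and Lemma 5.2.2 gives the last assertion. ∎

**Proof of Theorem 3.4.1** Clearly 2 implies 3, and 3 implies 4. By Lemma 4.2.1, condition 3 implies quasiconvexity. By Lemma 4.3.1, quasiconvexity and condition 4 imply condition 1. It remains to show that 1 implies 2.

*Efficient budgets.* For $t\in\mathcal E\setminus\{0\}$, put $S_t=S^L(t)$. This subtree has length $t$. By Lemma 5.4.1, these subtrees form a chain, and each of them meets the nonempty compact set of $0$-optimal points. By compactness, some $0$-optimal point belongs to all of them. Let $S_0$ be this point.

*The remaining budgets.* For $t\in[0,L(T)]$, let $\tau(t)$ be the least length of a feasible subtree of cost at most $f^*(t)$. Then $f^*(\tau(t))=f^*(t)$, and $\tau(t)$ is the largest element of $\mathcal E$ not exceeding $t$.

For $s\in\mathcal E$, put
$$N_s=\bigcap\{S_{s'}:s'\in\mathcal E,\ s'>s\},\qquad \bar s=\inf\{s'\in\mathcal E:s'>s\}.$$
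If there is no such $s'$, put $N_s=T$ and $\bar s=L(T)$. In either case $N_s$ is a subtree of length $\bar s$ containing $S_s$.

If $\tau(t)=s$, then $s\le t\le\bar s$. As $r$ grows from $0$, the subtrees
$$\{x\in N_s:d(x,S_s)\le r\}$$
increase from $S_s$ to $N_s$, and their length varies continuously. Let $S_t$ be the first of them with length $t$. It is $t$-optimal, because it contains $S_s$ and $f^*(s)=f^*(t)$.

Subtrees $S_t$ with the same value of $\tau(t)$ are nested by construction. If $\tau(t)<\tau(t')$, then
$$S_t\subseteq N_{\tau(t)}\subseteq S_{\tau(t')}\subseteq S_{t'}.$$
Thus $(S_t)$ is a nested optimal family. ∎

**Example 5.4.1** For arbitrary continuous nondecreasing functions $\phi_i$, the objective $\max_i\phi_i(y_i)$ satisfies (2) with $\rho=1$. This includes Example 2.1.1 and the conditional center objective $\max_i\min(y_i,c_i)$ of [10]. The exchange property also passes from $F$ to $g\circ F$ for every continuous nondecreasing $g:\mathbb R\to\mathbb R$.

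## 6 Piecewise Linear Objectives

### 6.1 Necessity of submodularity

**Proof of Theorem 3.4.3** Sufficiency follows from Theorem 3.4.2. Conversely, suppose that all instances have the nestedness property. By Theorem 3.4.1, $F$ is quasiconvex and has the exchange property. We may assume that $F\not\equiv0$. By homogeneity and monotonicity, $F$ is then positive on the open orthant.

*Convexity.* For $y,y'$ in the open orthant, the vector $(y+y')/(F(y)+F(y'))$ is a convex combination of $y/F(y)$ and $y'/F(y')$. Quasiconvexity gives $F(y+y')\le F(y)+F(y')$. By homogeneity and continuity, $F$ is convex.

Thus $F$ is the maximum of finitely many linear forms $x\mapsto g\cdot x$. These divide the orthant into full-dimensional cells.

*Adjacent cells.* Let $g,g'$ be the gradients on two cells with a common facet, and put $\delta=g-g'$. We claim that $\delta$ has at most one positive coordinate.

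Take a positive vector $x$ in the relative interior of the facet. Then $\delta\cdot x=0$, and near $x$ the function $F$ is the maximum of the two forms. Suppose that $\delta_i,\delta_j>0$ with $i\ne j$. With $\mathbf e_i$ denoting a unit vector, $\xi=\mathbf e_i/\delta_i-\mathbf e_j/\delta_j$ satisfies
$$\delta\cdot\xi=0,\qquad\delta\cdot\xi^+>0.\tag{11}$$
Adding a small multiple of $x$ to $\xi$ preserves (11). Since $g\cdot x>0$, we can therefore arrange that $g\cdot\xi\ne0$. Replacing $\xi$ by $-\xi$ also preserves (11), because $(-\xi)^+=\xi^+-\xi$. After scaling, we may assume that
$$m:=g\cdot\xi=g'\cdot\xi>0,\qquad F(x+\xi)=F(x)+m.$$
Apply (2) to $y=x$ and $y'=x+\xi$. Since $F$ dominates both linear forms, we get
$$\rho\,g\cdot\xi^+\le m\le\rho\,g'\cdot\xi^+.$$
Hence $\rho>0$ and $\delta\cdot\xi^+\le0$. This contradicts (11) and proves the claim.

*Submodularity.* When a segment in direction $\mathbf e_i$ crosses a facet transversally, from the cell of $g'$ to the cell of $g$, we have $g_i>g'_i$. By the claim, $g_j\le g'_j$ for every $j\ne i$.

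Fix $a>0$. For $x$ outside a finite union of hyperplanes, the segment from $x$ to $x+a\mathbf e_i$ has its endpoints inside cells and meets cell boundaries only in such crossings. So $\partial_jF(x+a\mathbf e_i)\le\partial_jF(x)$ for almost every $x$. Integrating in direction $\mathbf e_j$ and using continuity gives
$$F(x+a\mathbf e_i+b\mathbf e_j)-F(x+a\mathbf e_i)\le F(x+b\mathbf e_j)-F(x)$$
for all $x\in\mathbb R^n_+$, $a,b\ge0$ and $i\ne j$. On a product of intervals, these pairwise inequalities are equivalent to submodularity [13]. ∎

### 6.2 Ordered median objectives

**Proof of Theorem 3.4.4** If $\lambda$ is nonincreasing, Theorem 3.4.2 applies. If $\lambda_1=\dots=\lambda_{n-1}=0$, then in a plain instance the point $v_1$ has cost zero, so it is optimal for every budget. For every other $\lambda$, Appendix 8.1 gives a plain instance without the nestedness property. ∎

A *trimmed* objective discards some of the largest and some of the smallest weighted distances and adds the rest. Suppose it discards at least one of the largest and retains some distance other than $y_{(n)}$. Case 1 of Appendix 8.1 then gives a weighted path and a budget for which no optimal subtree contains an optimal point.

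## 8 Appendix

### 8.1 Ordered median problems without the nestedness property

Let $n\ge3$. Suppose that $\lambda\ge0$ is not nonincreasing and that $\lambda_1,\dots,\lambda_{n-1}$ are not all zero. Let $k$ be the least index with $\lambda_k<\lambda_{k+1}$, and put
$$\beta=\lambda_k,\qquad\gamma=\lambda_{k+1}.$$
In each construction, the customers that are not mentioned have weight zero.

**Case 1: $\lambda_1=0$.**

Here $\lambda_1=\dots=\lambda_k=0$ and $k\le n-2$. On the path $[0,2k+1]$, place a customer of weight $2$ at $0$, one of weight $1$ at $1$, and $k$ customers of weight $1/4$ at $3,5,\dots,2k+1$. If $s_1\le s_2$ are the two smallest of these $k+2$ weighted distances, the cost is $\gamma s_2+\lambda_{k+2}s_1$.

The point $1$ has cost $\gamma/2$. At a point $x<1$, the last $k$ weighted distances exceed $1/2$, and so does at least one of $2x$ and $1-x$. Hence $s_2>1/2$ there. Every optimal point therefore satisfies $x\ge1$.

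Now take $t=0.9$. The interval $[0,0.9]$ has cost $\gamma/10$. Consider an interval of length at most $0.9$ containing a point $x\ge1$. The weighted distance of the customer at $0$ is at least $0.2$. At most one of the other $k+1$ customers has weighted distance at most $0.1$, since two such customers would be within $0.9+2(0.4)<2$ of each other. Thus the cost exceeds $\gamma/10$, and no $0.9$-optimal subtree contains an optimal point.

**Case 2: $\lambda_1>0$ and $k=1$.**

Choose $\eta>0$ with $4\beta\eta<\gamma-\beta$. On $[0,3]$, place customers at $0,1,3$, with weights $1,1,1+\eta$.

An interval $[a,b]$ of length at most $5/2$ has cost at least
$$\beta\big(a+(1+\eta)(3-b)\big)\ge\beta/2.$$
The cost equals $\beta/2$ exactly for $[1/2,3]$, which is therefore the unique $5/2$-optimal subtree.

A subinterval of $[1/2,3]$ of length at most $1$ lies in some $[s,s+1]$ with $1/2\le s\le2$. Its three weighted distances are at least $s$, $(s-1)^+$ and $2-s$. Put $m=\min(s,2-s)$. The largest of the three bounds is $2-m$, and the second largest is $m'=\max(m,s-1)\ge1/2$. So the cost is at least
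$$\beta(2-m)+\gamma m'\ge2\beta+\tfrac12(\gamma-\beta)>2\beta(1+\eta).$$
The right side is the cost of $[0,1]$. Hence $[1/2,3]$ contains no $1$-optimal subtree.

**Case 3: $\lambda_1>0$ and $k\ge2$.**

Put $\Lambda=\lambda_1+\dots+\lambda_{k-1}$ and $\Sigma=\lambda_1+\dots+\lambda_n$. Choose $\varepsilon>0$ such that
$$\varepsilon\Sigma<\min\{\lambda_1,(\gamma-\beta)/2\},$$
and such that $\varepsilon\Sigma\le\beta$ if $\beta>0$. Then choose $\eta\in(0,1)$ with $3\beta\eta<\Lambda\varepsilon$, and $M$ with $\varepsilon(M-3)\ge6$. These choices give
$$\gamma-\beta(1+\eta)-\Lambda\varepsilon>0.\tag{12}$$

Let $T$ be a star with center $O$ and leaves $P_1,P_2,P_3$ at distances $1,2,M$ from $O$. Place one customer of weight $1$ at $P_1$, one of weight $1+\eta$ at $P_2$, and $k-1$ customers of weight $\varepsilon$ at $P_3$. Let $Y_j$ be the weighted distance of a customer at $P_j$.

For a subtree of length at most $5/2$ that meets the path $[P_1,P_2]$, we have $Y_3\ge6\ge\max(Y_1,Y_2)$. Its cost is therefore
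$$\Lambda Y_3+\beta\max(Y_1,Y_2)+\gamma\min(Y_1,Y_2).\tag{13}$$

*The unique optimal point is $P_1$.* Let $x\in[P_1,P_2]$. If $Y_1\le Y_2$ at $x$, then (13) gives
$$f(x)\ge f(P_1)+\big(\gamma-\beta(1+\eta)-\Lambda\varepsilon\big)\,d(x,P_1).$$
If $Y_1\ge Y_2$, it gives
$$f(x)\ge f(P_2)+(\gamma-\beta-\Lambda\varepsilon)\,d(x,P_2).$$
Also $f(P_2)-f(P_1)=\Lambda\varepsilon-3\beta\eta>0$. By (12), $P_1$ is the unique best point on $[P_1,P_2]$.

Along the edge from $O$ to $P_3$, the values $Y_1<Y_2$ increase at rate at least $1$, while $Y_3$ decreases at rate $\varepsilon$. Where $Y_1<Y_3$, the value $Y_1$ has coefficient $\gamma$. Where $Y_1>Y_3$, the value $Y_2$ has coefficient $\lambda_1$. So the slope of the cost is at least $\min(\gamma,\lambda_1)-\varepsilon\Sigma>0$, and no point of this edge is optimal.

It remains to find a budget for which no optimal subtree contains $P_1$.

*Subcase 3a: $\beta>0$.* Take $t=5/2$. The subpath of $[P_1,P_2]$ of length $5/2$ that contains $P_2$ has cost $\Lambda\varepsilon M+\beta/2$.

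Suppose that $P_1\in S$ and $L(S)\le5/2$, and let $s$ be the length of $S\cap[O,P_3]$. Then $d(P_2,S)\ge1/2+s$. By (13) and $\Lambda\varepsilon\le\beta$,
$$f(S)\ge\Lambda\varepsilon(M-s)+\beta(1+\eta)(\tfrac12+s)>\Lambda\varepsilon M+\beta/2.$$
So $S$ is not optimal.

*Subcase 3b: $\beta=0$.* Take $t=L(T)-1$ and $m=1/(1+1/\varepsilon)$. Remove from $T$ an end segment of length $m$ at $P_1$ and one of length $m/\varepsilon$ at $P_3$. The remaining subtree has length $t$ and cost $\Lambda m$.

Suppose that $P_1\in S$ and $L(S)\le t$. The paths from $P_2$ and $P_3$ to $S$ cover $T\setminus S$. With $\nu=1/\varepsilon+1/(1+\eta)$, this gives
$$1\le\frac{Y_3}{\varepsilon}+\frac{Y_2}{1+\eta}\le\nu Y_3+(Y_2-Y_3)^+.$$
Since $\lambda_1>\Lambda\varepsilon>\Lambda/\nu$ and $\nu<1+1/\varepsilon$,
$$f(S)\ge\Lambda Y_3+\lambda_1(Y_2-Y_3)^+\ge\Lambda/\nu>\Lambda m.$$
So $S$ is not optimal.

The three cases cover all the remaining vectors $\lambda$, and the proof of Theorem 3.4.4 is complete. ∎
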